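# Sharp Task Complexity of Subspace Learning for Nonlinear Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning extracts a representation from many related tasks, each with too little data to be solved alone. For nonlinear tasks sharing a subspace, sharp guarantees have been limited to tasks whose labels correlate linearly with the relevant features. We determine the number of tasks needed for every fixed distribution of tasks on $d$-dimensional Gaussian inputs and every number $n\ge2$ of samples per task. Each stage of learning costs $\min\{d^{p/2}/n,\ d^s/n^2\}$ tasks, subject to the floor $\max\{1,d/n\}$. The integer $s$ describes the signal inside a task, and $p$ describes the signal that survives averaging over tasks. A polynomial-time spectral algorithm succeeds at this threshold. Low-degree estimators fail below it, up to a polynomial factor in their degree. For generalized linear models without a linear component, we also determine the dependence on a growing representation size. Applications to classification and neural nets show that differences between tasks can square the sample complexity, and that one extra sample per task can undo this loss.

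## 1. Introduction

The aim of meta-learning is to use earlier tasks to make a later task cheap [2]. In a standard model, there are $k$ tasks with $n$ samples each. The labels depend on the input $x\in\mathbb R^d$ only through an unknown $r$-dimensional subspace. Once this subspace is known, a new task is an $r$-dimensional problem. For linear regression this model is well studied [3, 4, 5, 6].

Gulluk, Sun, Oymak and Fazel [1] asked whether the subspace can be learned efficiently from nonlinear tasks. They showed that a moment estimator succeeds on Gaussian inputs if the vectors $\mathbb E[yx]$ of the tasks span the subspace. Niu et al. [6] improved the rates of such estimators. Cai, Chakraborty and Kpotufe [7] obtained minimax rates for generalized linear models. These results need a linear correlation between labels and features, which is absent for XOR and for every even network. Gradient-based training has been analyzed for particular families of nonlinear tasks [8, 9], giving sufficient conditions.

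For a single task the picture is complete. Damian et al. [10, 11] identified an exponent $s$ such that $d^{\max(1,s/2)}$ samples suffice, with matching low-degree lower bounds for detection. Related characterizations appear in [12, 13]. This theory does not determine the cost of meta-learning. Solving tasks separately needs large $n$, while pooling their samples can cancel the signal.

*For an arbitrary family of nonlinear tasks, how many tasks of a given size are needed to learn the representation efficiently?*

We answer this question for Gaussian inputs. Our contributions are as follows.

- **A threshold for every task distribution.** We give a formula $k^\star(n,d)$, valid for all $n\ge2$. A spectral algorithm has error $O(\sqrt{k^\star/k})$. It needs no rank or smoothness condition on the tasks.
- **A matching lower bound for estimation.** Estimators of polylogarithmic degree fail once $k$ is a polylogarithmic factor below $k^\star$. The bound applies directly to the mean squared error.
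- **Growing representations.** For generalized linear models without a linear component, we find the threshold jointly in $d,n,r$. It falls from about $r^2$ tasks to about $r$ tasks in a polylogarithmic window of $n$.
- **Few-shot learning and examples.** We transfer the guarantee to new tasks and evaluate $k^\star$ for deep ReLU networks and for classification.

Our algorithm borrows two ideas. Splitting each task in half follows [1, 3]. Kernel-weighted Hermite tensors, conditioned on the directions already found, come from [11]. The lower bound for growing $r$ adapts the cumulant method of Schramm and Wein [14]. Proofs are in the appendices.

## 2. Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm. A *frame* is a matrix with orthonormal rows. The Hermite tensors $H_\ell$ are defined by
$$e^{\langle u,x\rangle-\|u\|^2/2}=\sum_{\ell\ge0}\langle H_\ell(x),u^{\otimes\ell}\rangle/\sqrt{\ell!}.$$
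For standard Gaussian $x$, any tensor $A$ and any random variable $t$,
$$\mathbb E\langle A,H_\ell(x)\rangle^2\le\|A\|_F^2,\qquad \|\mathbb E[tH_\ell(x)]\|_F^2\le\mathbb Et^2. \tag{2.1}$$

**Definition 2.1 (Meta-training data).** A task $\tau$ is a conditional law of a label $y\in\mathbb R$ given $z\in\mathbb R^r$. Fix a distribution $\pi$ on tasks and a frame $W\in\mathbb R^{r\times d}$, with $d\ge2r$. Draw $\tau_1,\dots,\tau_k$ independently from $\pi$. For each $j$ we observe $n\ge2$ independent samples
$$x_{ij}\sim\mathcal N(0,I_d),\qquad y_{ij}\sim\tau_j(\cdot\mid Wx_{ij}).$$

Put $P=W^\top W$ and $\operatorname{dist}(\hat W,W)=\min_O\|\hat W-OW\|$, where $O$ ranges over orthogonal matrices.

Let $\mathcal U$ be the set of frames $U\in\mathbb R^{m\times r}$ with $0\le m<r$. Such a frame describes a part of the representation that is already known. Write $\emptyset$ for the empty frame and $U_\perp$ for a frame completing $U$ to a basis.

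**Assumption 1.** There is no $U\in\mathcal U$ such that the label of $\pi$-almost every task depends on $z$ only through $Uz$.

This only says that $r$ is minimal. It can always be arranged by reducing $r$.

**Definition 2.2 (Exponents).** Draw $\tau\sim\pi$ and $n$ samples $(z_i,y_i)$ from it, with $z_i\sim\mathcal N(0,I_r)$. For $U\in\mathcal U$ set $v_i=(y_i,Uz_i)$ and
$$\begin{aligned}
s(U)&=\min\{\ell\ge1:\ \mathbb E[H_\ell(U_\perp z_1)\mid\tau,v_1]\not\equiv0\},\\
p_n(U)&=\min\{\ell\ge1:\ \mathbb E[H_\ell(U_\perp z_1)\mid v_1,\dots,v_n]\not\equiv0\},
\end{aligned}$$
where the minimum of the empty set is $\infty$.

The first exponent assumes that the task is known. In the second, the task must be inferred from $v_1,\dots,v_n$. By the tower property, $p_n(U)\ge p_{n+1}(U)\ge s(U)$.

**Definition 2.3 (Task complexity).**
$$k_U=\min\Big\{\frac{d^{p_n(U)/2}}n,\ \frac{d^{s(U)}}{n^2}\Big\},\qquad k^\star=\max\Big\{1,\ \frac dn,\ \max_{U\in\mathcal U}k_U\Big\}.$$

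Each term of $k_U$ has its own estimator.

**Definition 2.4 (Moment estimators).** Let $V\in\mathbb R^{m\times d}$ be a frame and $\Pi=I-V^\top V$. Let $F_\ell(x)$ be the tensor $\Pi^{\otimes\ell}H_\ell(x)$ reshaped as a $d\times d^{\ell-1}$ matrix. Put $v_{ij}=(y_{ij},Vx_{ij})$, $K(v,v')=e^{-\|v-v'\|^2/2}$ and $n'=\lfloor n/2\rfloor$. For an even number $k'$ of tasks, the *within-task estimator* is
$$\hat M^{\rm in}_\ell(V)=\frac1{k'n'^2}\sum_{j\le k'}\ \sum_{i\le n'<i'\le2n'}K(v_{ij},v_{i'j})\,F_\ell(x_{ij})F_\ell(x_{i'j})^\top .$$
Next, given $q\le n$, form $\lfloor n/q\rfloor$ disjoint groups of $q$ samples in each task. For a group $g$, let $x_g$ be its first input and $v_g$ the concatenation of its $q$ vectors $v_{ij}$. Let $\mathcal G,\mathcal G'$ be the groups from the first and second halves of the tasks. The *across-task estimator* is
$$\hat M^{\rm out}_\ell(V)=\frac1{|\mathcal G|^2}\sum_{g\in\mathcal G,\ g'\in\mathcal G'}K(v_g,v_{g'})\,F_\ell(x_g)F_\ell(x_{g'})^\top .$$

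**Algorithm 1 (Meta-training).** The inputs are the data, $r$, an integer $L$ and a budget $\bar k$.

1. Set $q=\min(n,L)$. Form $r$ disjoint batches of $k'=2\lfloor k/2r\rfloor$ tasks. Start with $V$ empty.
2. For each batch in turn, compute
$$\hat M(V)=\sum_{\substack{1\le\ell\le L\\ d^\ell/n^2\le\bar k}}\hat M^{\rm in}_\ell(V)+\sum_{\substack{1\le\ell\le L\\ d^{\ell/2}/n\le\bar k}}\hat M^{\rm out}_\ell(V).$$
Append to $V$ a unit vector $w$, orthogonal to its rows, that maximizes $w^\top\hat M(V)w$.
3. Return $\hat W=V$.

The running time is polynomial in $k,n,d$ for fixed $L$.

**Definition 2.5 (Low-degree estimator).** An estimator of $P$ has degree $D$ if each entry is a polynomial of total degree at most $D$ in the inputs. Its coefficients may be arbitrary measurable functions of all the labels.

## 3. Main Results

Theorems 3.2 and 3.3 show that $k^\star$ is the threshold for a fixed $\pi$. Theorem 3.4 lets $r$ grow with $d$. Corollary 3.5 treats the new task.

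### 3.1 Results on Meta-training

**Lemma 3.1.** Under Assumption 1, $s^\star=\max_{U\in\mathcal U}s(U)$ is finite.

**Theorem 3.2 (Upper bound).** Let Assumption 1 hold. There is $L_0(\pi)$ such that for every $L\ge L_0$ the following holds with $C=C(\pi,L)$. For all $d,n,W$, all $k\ge2r$ and all $\bar k\ge k^\star$, Algorithm 1 satisfies
$$\mathbb E\operatorname{dist}(\hat W,W)\le C\sqrt{\bar k/k}.$$

Thus $O(k^\star/\epsilon^2)$ tasks give error $\epsilon$. The exponents need not be known: the budget $\bar k=\epsilon^2k$ gives error $C\epsilon$ whenever $k\ge k^\star/\epsilon^2$.

**Theorem 3.3 (Lower bound).** Let Assumption 1 hold and let $W$ be uniformly random. There is $C=C(\pi)$ such that, for all $d,n,k$ and $D\ge1$, every degree-$D$ estimator $F$ satisfies
$$\mathbb E\|F-P\|_F^2\ \ge\ 1-\frac rd-CD^{2s^\star}\frac k{k^\star}.$$

A squared error of $1$ is the cost of missing one direction entirely. If $\pi$ is a point mass, then $p_n=s$ and we recover the single-task threshold of [11], now with a lower bound for estimation.

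*Scope.* The constants in Theorem 3.2 come from compactness and are not explicit. Theorem 3.3 is unconditional, but it concerns a restricted class of estimators. Such bounds are standard evidence of hardness [14], and they have known exceptions [15]. Algorithm 1 is iterative and is not itself a polynomial. However, our proof of the bound $k_U$ also lets the coefficients depend on $UW$ and all $UWx_{ij}$. It therefore covers $\hat M(UW)$ and its powers.

We now consider a generalized linear model (GLM) with any $r\le d/2$. Each task vector $\theta_j$ is uniform on the unit sphere of the row space of $W$, and
$$y_{ij}\sim\operatorname{Bernoulli}\big(\phi(\theta_j^\top x_{ij})\big),\qquad \phi:\mathbb R\to[c_0,1-c_0],\quad c_0>0.$$
Let $\phi_\ell=\mathbb E[\phi(z)H_\ell(z)]$ for $z\sim\mathcal N(0,1)$. Let $s$ be the least positive $\ell$ with $\phi_\ell\neq0$, and let $p\le\infty$ be the least such even $\ell$. Put $k_\phi=\min\{d^{p/2}/n,\ d^s/n^2\}$. The case $s=1$ is the subject of [6, 7].

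**Theorem 3.4 (Growing representation).** Suppose $2\le s<\infty$. There is a constant $C$, depending only on $\phi$, with the following properties.

(a) If $n\le d^{s/2}$, a polynomial-time estimator has $\mathbb E\|\hat P-P\|\le C\sqrt{r^2k_\phi/k}$.

(b) Let $W$ be uniformly random and $D\ge2$. If $n\le d^{s/2}/D^C$ and $k\le r^2k_\phi/D^C$, every degree-$D$ estimator has $\mathbb E\|F-P\|_F^2\ge r(1-2r/d)$.

(c) If $n\ge Cd^{s/2}$, a polynomial-time estimator has $\mathbb E\|\hat P-P\|\le C\sqrt{r\log(d)/k}$.

The zero estimator has squared error $r$. So for $r=o(d)$, part (b) excludes even partial recovery. Slightly below $n=d^{s/2}$, about $r^2$ tasks are needed. Slightly above it, about $r$ suffice, and fewer than $r$ tasks do not span the subspace.

### 3.2 Results on Few-shot Learning

The transfer argument of [1] now applies to every task distribution. Let $\mathcal F$ be a class of $\Lambda$-Lipschitz functions on $\mathbb R^r$, closed under orthogonal changes of variable. Let $\mathfrak R_{n_0}(\mathcal F)$ be its Rademacher complexity for $n_0$ samples from $\mathcal N(0,I_r)$. Take a bounded loss that is $1$-Lipschitz in the prediction. For a new task, put $\mathcal L(f;V)=\mathbb E\operatorname{loss}(f(Vx),y)$.

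**Corollary 3.5.** Run Algorithm 1 with $\bar k=k^\star$ and $L\ge L_0$. Let $\hat f\in\mathcal F$ minimize the empirical loss on $n_0$ new samples $(\hat Wx,y)$. Then
$$\mathbb E\,\mathcal L(\hat f;\hat W)-\inf_{f\in\mathcal F}\mathcal L(f;W)\le2\mathfrak R_{n_0}(\mathcal F)+C\Lambda\sqrt{k^\star/k}.$$

*Proof.* Given $\hat W$, the new features are standard Gaussian. By symmetrization and contraction, $\hat f$ has expected risk at most $\inf_f\mathcal L(f;\hat W)+2\mathfrak R_{n_0}(\mathcal F)$. Replacing $\hat W$ by the nearest $OW$ changes each risk by at most $\Lambda\sqrt r\operatorname{dist}(\hat W,W)$. Apply Theorem 3.2. ∎

## 4. Examples

**Linear correlation.** Suppose $\mathbb E[h_\tau h_\tau^\top]$ has rank $r$, where $h_\tau=\mathbb E[yz\mid\tau]$. This is the condition of [1]. For each $U$, the vector $U_\perp h_\tau$ is nonzero with positive probability. Hence $s^\star=1$ and $k^\star=\max\{1,d/n\}$.

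**Neural networks.** Let $y=f(z)+\xi$, where $\xi$ is independent Gaussian noise of a common variance, possibly zero. Let $f$ follow any distribution on $\Lambda$-Lipschitz, positively homogeneous functions that satisfies Assumption 1. This includes bias-free ReLU networks of any depth. Then $k^\star=\max\{1,d/n\}$, even if every $h_\tau$ vanishes.

It suffices to show $p_2(U)\le2$. Without noise, consider the event
$$E=\{|y_1-y_2|>\Lambda\|Uz_1-Uz_2\|+2\Lambda\sqrt r\}.$$
With positive probability, $f$ differs at two points with the same image under $U$. Scaling these points shows that $\Pr(E)>0$. On $E$, we have $\|U_\perp z_1\|^2+\|U_\perp z_2\|^2>2r$. By symmetry, $\mathbb E[1_E\operatorname{tr}H_2(U_\perp z_1)]>0$. Noise multiplies $\mathbb E[e^{i\langle\omega,(v_1,v_2)\rangle}H_2(U_\perp z_1)]$ by a nonzero factor, so the conclusion persists.

**Classification with random class names.** Suppose every task has balanced labels in $\{\pm1\}$ and $\pi$ is invariant under swapping the labels. The labels are then independent of $\tau$, and $\mathbb E[H_\ell(z)\mid\tau,y]=y\,\mathbb E[yH_\ell(z)\mid\tau]$ averages to zero over $\tau$. So $p_n(\emptyset)=\infty$ and $k^\star\ge d^{s(\emptyset)}/n^2$.

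For instance, let $y=\pm\operatorname{sign}(z_1\cdots z_r)$ with $r\ge2$. Here $s(\emptyset)=r$. Also $s(U)\le r$ for all $U$, because given $Uz$ the product is positively correlated with its sign. Therefore
$$k^\star=\begin{cases}\max\{1,d^{r/2}/n\}&\text{if all tasks use the same sign},\\ \max\{1,d^{r/2}/n\}^2&\text{if each task draws a uniform sign}.\end{cases}$$
For XOR ($r=2$) with $n=2$, the threshold rises from order $d$ to order $d^2$. The obstacle is computational: $y_1y_2$ is the sign of a product of four linear forms, a class of VC dimension $O(d)$.

**Intermediate regimes.** Let $\psi_\ell:\mathbb R\to[-\frac14,\frac14]$ have its first nonzero Hermite coefficient in degree $\ell$. Take $r=1$, integers $p>s\ge2$, and $\Pr(y=1\mid z)=\frac12\pm\psi_s(z)+\psi_p(z)$, with a uniform sign for each task. The labels are independent of the sign, so the exponents are $s$ and $p$. For $(s,p)=(3,4)$, the threshold is $d^2/n$ up to $n=d$, and then $d^3/n^2$ up to $n=d^{3/2}$.

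**One extra sample.** Fix $q,s\ge2$. Each task draws $J\sim\operatorname{Binomial}(q,\frac12)$ and uses
$$\Pr(y=1\mid z)=t+(-1)^J\psi_s(z),\qquad t=\tfrac14+\tfrac J{2q}.$$
Consider the correlation of $H_\ell(z_1)$ with the indicator of a label pattern having $a$ ones among $y_2,\dots,y_n$. It equals
$$\pm\mathbb E[\psi_sH_\ell]\ \mathbb E[(-1)^Jt^a(1-t)^{n-1-a}].$$
The last factor is a $q$-th finite difference, and it vanishes for all $a$ exactly when $n\le q$. Thus $k^\star\asymp d^s$ for $n=q$, while $k^\star\asymp d^{s/2}$ for $n=q+1$.

**Hard tasks that help each other.** Write $z=(a,b)\in\mathbb R^m\times\mathbb R^m$. The label of one task encodes all the signs of $a$, together with $\operatorname{sign}(b_1\cdots b_m)$. A second task exchanges $a$ and $b$. Either task alone has a threshold of at least $d^{m/2}$ samples. Their mixture has $s^\star=1$, so $O(d)$ samples suffice.

## Appendix A. Proofs of Lemma 3.1 and Theorem 3.2

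### A.1 The signal

Removing the hat from an estimator denotes its expectation at fixed $V$. Let $\omega$ be standard Gaussian, $\beta$ uniform on $[0,2\pi]$, and $t(v)=\cos(\langle\omega,v\rangle+\beta)$. Then $K(v,v')=2\mathbb E_{\omega,\beta}[t(v)t(v')]$. Hence
$$\begin{aligned}
M^{\rm in}_\ell(V)&=2\mathbb E_{\omega,\beta,\tau}[A_\tau A_\tau^\top],&A_\tau&=\mathbb E[t(v)F_\ell(x)\mid\tau,\omega,\beta],\\
M^{\rm out}_\ell(V)&=2\mathbb E_{\omega,\beta}[\bar A\bar A^\top],&\bar A&=\mathbb E[t(v_g)F_\ell(x_g)\mid\omega,\beta].
\end{aligned}$$
These matrices are positive semidefinite and have three further properties.

**(i) They are Lipschitz in $V$, uniformly in $d$.** By (2.1), $A_\tau$ and $\bar A$ have Frobenius norm at most $1$. Replacing $V$ by $V'$ changes $t$ by at most $\|\omega\|\|V-V'\|$ in $L^2$. It changes $\Pi^{\otimes\ell}$ by at most $2\ell\|V-V'\|$ in operator norm. Now use (2.1) again.

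**(ii) At $V=UW$, each equals $W^\top\mu(U)W$.** Here $\mu(U)$ is the same matrix computed for $d=r$, $W=I$, $V=U$. This holds because $(I-P)x$ is independent of all other variables and $\mathbb E[H_\ell(x)\mid Wx]=(W^\top)^{\otimes\ell}H_\ell(Wx)$. In particular, the range lies in the row space of $U_\perp W$.

**(iii) They detect the exponents.** By uniqueness of Fourier transforms, $\mu^{\rm in}_\ell(U)=0$ exactly when $\mathbb E[H_\ell(U_\perp z_1)\mid\tau,v_1]\equiv0$. Likewise, $\mu^{\rm out}_\ell(U)=0$ exactly when $\mathbb E[H_\ell(U_\perp z_1)\mid v_1,\dots,v_q]\equiv0$.

*Proof of Lemma 3.1.* If $s(U)=\infty$, completeness of the Hermite basis shows that $U_\perp z$ is independent of $(\tau,y,Uz)$. This contradicts Assumption 1. By (i) and (iii), the sets $\{U:s(U)>\ell\}$ are compact. They decrease to the empty set, so one of them is empty. ∎

**Lemma A.1.** There is $L_0(\pi)$ such that, for $L\ge L_0$ and $\bar k\ge k^\star$, we have $\|M(UW)\|\ge c(\pi,L)>0$ for all $U\in\mathcal U$.

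*Proof.* For integers $0\le S,R\le2s^\star$, let $\mathcal B_{S,R,q}=\{U:s(U)>S,\ p_q(U)>R\}$. These sets decrease in $q$, and there are finitely many pairs $(S,R)$. Choose $L_0\ge2s^\star$ so that $\mathcal B_{S,R,L_0}$ is empty whenever some $\mathcal B_{S,R,q}$ is empty.

Take the largest $S,R\le2s^\star$ with $d^S/n^2\le k^\star$ and $d^{R/2}/n\le k^\star$. If $s(U)>S$, the definition of $k^\star$ gives
$$d^{p_n(U)/2}/n\le k^\star<d^{s(U)}/n^2.$$
Thus $p_n(U)<2s^\star$, and so $p_n(U)\le R$. Hence $\mathcal B_{S,R,q}$ is empty for $q=n$, and therefore for $q=\min(n,L)$.

The algorithm uses all within-task orders up to $S$ and all across-task orders up to $R$. By (iii) and positive semidefiniteness, the sum of the matrices $\mu(U)$ it uses is nonzero for every $U$. By compactness its norm is bounded below. For given $L$, only finitely many such sums can occur. ∎

### A.2 Concentration

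We use symmetrization, the contraction principle and Gaussian hypercontractivity [16], together with two matrix inequalities.

Chevet's inequality [16] gives $\mathbb E\|AGB\|\lesssim\|A\|_F\|B\|+\|A\|\|B\|_F$ for a standard Gaussian matrix $G$. Applying it twice, to independent $N\times d$ Gaussian matrices, gives
$$\mathbb E\|G^\top\Xi G'\|\lesssim\sqrt d\,\|\Xi\|_F+d\,\|\Xi\|. \tag{A.1}$$
For independent positive semidefinite $m\times m$ matrices $T_i$, [17] gives
$$\mathbb E\Big\|\sum T_i\Big\|\lesssim\Big\|\sum\mathbb ET_i\Big\|+\log(2m)\,\mathbb E\max_i\|T_i\|. \tag{A.2}$$

In the next lemma $\Pi=I$. The general case follows by working in the range of $\Pi$.

**Lemma A.2.** Let the pairs $(t_{ij},x_{ij})$ and $(t'_{ij},x'_{ij})$, for $i\le b$ and $j\le a$, be mutually independent. Suppose each first component lies in $[-1,1]$ and each second component is $\mathcal N(0,I_d)$. Put $A_j=b^{-1}\sum_it_{ij}F_\ell(x_{ij})$, and define $B_j$ from the primed pairs. If $\eta^2=d^\ell/(ab^2)\le1$ and $N=ab\ge d$, then
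$$\mathbb E\Big\|\frac1a\sum_j\big(A_jB_j^\top-\mathbb EA_j\,\mathbb EB_j^\top\big)\Big\|\le C_\ell\big(\eta+\sqrt{d/N}\big).$$

*Proof.* Write $\tilde A_j,\tilde B_j$ for the centered matrices. By (2.1), $\|\mathbb EB_j\|_F\le1$ and $\operatorname{Var}\langle A_j,E\rangle\le\|E\|_F^2/b$ for every matrix $E$. Summing over entries,
$$\mathbb E\Big\|\frac1a\sum_j\tilde A_j\,\mathbb EB_j^\top\Big\|_F^2\le\frac dN .$$
The other cross term is identical. It remains to bound $a^{-1}\sum_j\tilde A_j\tilde B_j^\top$.

Symmetrize the unprimed pairs and remove the weights $t_{ij}$ by contraction. Then do the same for the primed pairs. Next write $x=\ell^{-1/2}\sum_{e\le\ell}g^e$ with independent standard Gaussian vectors $g^e$. We have
$$H_\ell(x)=(\ell^\ell/\ell!)^{1/2}\,\mathbb E[g^1\otimes\cdots\otimes g^\ell\mid x]. \tag{A.3}$$
Indeed, the conditional expectation of $\prod_ee^{\langle u_e,g^e\rangle-\|u_e\|^2/2}$ is the Hermite generating function at $u=\ell^{-1/2}\sum_eu_e$, and (A.3) is its multilinear part.

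Apply (A.3) and Jensen's inequality, and absorb the random signs into the first Gaussian factors. The remaining term has expected norm at most $C_\ell(ab^2)^{-1}\mathbb E\|G^\top\Xi G'\|$. Here $\Xi$ is independent of $G,G'$. It is block diagonal, with $b\times b$ blocks
$$(\Xi_j)_{ii'}=\langle\varphi_{ij},\varphi'_{i'j}\rangle,\qquad\varphi_{ij}=g^2_{ij}\otimes\cdots\otimes g^\ell_{ij}.$$
Since $\mathbb E\|\Xi\|_F^2=ab^2d^{\ell-1}$, the first term of (A.1) contributes $O(\eta)$. We show that $Y=d\,\mathbb E\|\Xi\|/(ab^2)\lesssim\eta+d/N$.

*Case $\ell=1$.* Each block is the all-ones matrix, so $Y=d/N$.

*Case $\ell=2$.* Chevet's inequality and Gaussian concentration give $(\mathbb E\|\Xi_j\|^4)^{1/4}\lesssim b+\sqrt{bd}$. So $\mathbb E\|\Xi\|\lesssim a^{1/4}(b+\sqrt{bd})$ and $Y\lesssim\eta+\eta^{3/2}$.

*Case $\ell\ge3$.* Write $\Xi=\Phi\Phi'^\top$, where $\Phi$ is block diagonal and its $j$-th block has the isotropic rows $\varphi_{ij}$. Put $\lambda=\log(2N)$. For a fixed block diagonal $Q$ with blocks $Q_j$, hypercontractivity gives
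$$\mathbb E\max_{i,j}\|Q_j^\top\varphi_{ij}\|^2\lesssim\lambda^{\ell-1}\max_j\|Q_j\|_F^2.$$
All dimensions below are at most $N^\ell$, so (A.2) gives
$$\mathbb E\|\Phi Q\|^2\lesssim b\|Q\|^2+\lambda^\ell\max_j\|Q_j\|_F^2.$$
Taking $Q=I$ yields $\mathbb E\|\Phi'\|^2\lesssim b+\lambda^\ell d^{\ell-1}$ and $\mathbb E\max_j\|\Phi'_j\|_F^2\lesssim\lambda^{\ell-1}bd^{\ell-1}$. Taking $Q=\Phi'^\top$ then yields $\mathbb E\|\Xi\|^2\lesssim b^2+\lambda^{2\ell}bd^{\ell-1}$. Therefore
$$Y\lesssim d/N+\eta\,\lambda^\ell\sqrt{d/N}.$$
Finally $N^2\ge ab^2\ge d^3$, so $\lambda^\ell\sqrt{d/N}\le\lambda^\ell N^{-1/6}\le C_\ell$. ∎

### A.3 Proof of Theorem 3.2

The distance is at most $2$, so we may assume that $k/\bar k$ exceeds a large constant.

Fix $V$, and condition on $\omega$, $\beta$ and the tasks. Apply Lemma A.2 with $(a,b)=(k',n')$ to each within-task term. Apply it with $(a,b)=(1,|\mathcal G|)$ to each across-task term, noting that $|\mathcal G|\asymp kn$. The choice of orders and $\bar k\ge d/n$ ensure its hypotheses and give a deviation $O(\sqrt{\bar k/k})$.

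The randomness of the tasks adds $O(k^{-1/2})$, because it enters through averages of independent matrices of Frobenius norm at most $1$. Averaging over $\omega,\beta$ gives
$$\mathbb E\|\hat M(V)-M(V)\|\lesssim\sqrt{\bar k/k}. \tag{A.4}$$

Let $V_m$ be the frame after $m$ rounds. Put $e_m=\min_U\|V_m-UW\|$, over $m\times r$ frames. Take a minimizer $U$ and put $\delta=\|\hat M(V_m)-M(UW)\|$. Let $c$ be as in Lemma A.1.

Suppose $\delta\le c/2$. The symmetric part of $\hat M(V_m)$ then has top eigenvalue at least $c/2$. It vanishes on the rows of $V_m$, so $w$ is a top eigenvector. By the eigenvalue equation and (ii), $w$ is within $2\delta/c$ of the row space of $U_\perp W$. It is therefore within $4\delta/c$ of a unit vector there, and
$$e_{m+1}\le e_m+4\delta/c.$$
This also holds when $\delta>c/2$, since $e_{m+1}\le2$.

Each batch is independent of $V_m$. By (i) and (A.4), $\mathbb Ee_{m+1}\lesssim\mathbb Ee_m+\sqrt{\bar k/k}$. Since $e_0=0$ and $e_r=\operatorname{dist}(\hat W,W)$, the theorem follows. ∎

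## Appendix B. Proof of Theorem 3.3

Put $N=kn$. We may assume that $D^{2s^\star}k/k^\star$ is below a small constant, since otherwise the bound is trivial. This excludes $k^\star=1$.

**The case $k^\star=d/n$.** Here $N\le d/2$. Reveal all inputs and all vectors $Wx_{ij}$, after which the labels carry no further information about $W$. Let $Q$ project onto the span of the inputs. The posterior is invariant under orthogonal maps that fix this span pointwise. So the posterior mean of $P$ is $QPQ+\gamma(I-Q)$, with $0\le\gamma\le r/(d-N)$. Its expected squared Frobenius norm is at most $rN/d+r^2/(d-N)$. Every estimator therefore has squared error at least $r-3r^2N/d$.

**The case $k^\star=k_U$.** Let $U$ have $m$ rows. Write $s=s(U)$, $p=p_n(U)$, $r'=r-m$ and $d'=d-m$. Reveal
$$\mathcal V=\big(UW,\ (y_{ij},UWx_{ij})_{i,j}\big).$$
Use coordinates on the orthogonal complement of the rows of $UW$. The unrevealed parts of the inputs form the $N\times d'$ matrix
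$$X=ZB+\Gamma(I-B^\top B).$$
Here $B$ is a uniform $r'\times d'$ frame, $Z$ has rows $U_\perp Wx_{ij}$, and $\Gamma$ is standard Gaussian. The objects $B$, $\Gamma$ and $(Z,\mathcal V)$ are independent.

Let $h_\alpha$, for $\alpha\in\mathbb N^{N\times r'}$, be the orthonormal Hermite products. Define
$$c_\alpha=\mathbb E[h_\alpha(Z)\mid\mathcal V],\qquad\eta=\frac{rD}{\sqrt{d'}},\qquad\Delta=\sum_{\alpha\neq0}(2\eta)^{|\alpha|}c_\alpha^2 .$$

**Step 1: $\Delta$ is small.** Put $\rho=2r\eta$. Then $kn^2\rho^{2s}\lesssim D^{2s}k/k_U$. So we may assume $\rho\le1/16$ and $2n\rho^s\le1$. The same bound holds for $kn\rho^p$. This is direct if $p\le2s$, and otherwise it follows from $\rho^p\le\rho^{2s}$.

The coefficients factor over independent tasks. Thus $1+\mathbb E\Delta=(1+\sigma)^k$, where $\sigma$ is the value of $\mathbb E\Delta$ for one task. Within a task:

- $\mathbb Ec_\alpha^2\le1$, by Jensen's inequality.
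- $c_\alpha=0$ if a nonzero row of $\alpha$ has degree below $s$, because samples are independent given $\tau$.
- $c_\alpha=0$ if $\alpha$ has exactly one nonzero row and its degree is below $p$.

There are at most $r^t$ possible rows of degree $t$. Hence
$$\sigma\le2n\rho^p+\sum_{a\ge2}\frac{(2n\rho^s)^a}{a!}\le2n\rho^p+4n^2\rho^{2s}. \tag{B.1}$$
It follows that $\mathbb E\Delta\lesssim D^{2s}k/k_U$.

**Step 2: A fixed polynomial depends little on a random subspace.** Fix $\mathcal V$ and a polynomial $f(X)$ of degree at most $D$. Write $\|\cdot\|_\gamma$ for the $L^2$ norm under standard Gaussian $X$. For each $B$, expand
$$f(X)=\sum_\alpha h_\alpha(XB^\top)\,f_\alpha\big(X(I-B^\top B)\big).$$
We claim that for $t\ge1$,
$$\mathbb E_B\sum_{|\alpha|=t}\|f_\alpha\|_\gamma^2\le\eta^t\|f\|_\gamma^2. \tag{B.2}$$

Identify the $j$-th Wiener chaos with the symmetric tensors in $(\mathbb R^N\otimes\mathbb R^{d'})^{\otimes j}$, and put $Q=I_N\otimes B^\top B$. The projection onto the terms with $|\alpha|=t$ preserves this chaos. It acts there as
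$$\sum_{J\subseteq[j],\,|J|=t}Q^{\otimes J}\otimes(I-Q)^{\otimes J^c}\ \preceq\sum_{J\subseteq[j],\,|J|=t}Q^{\otimes J}\otimes I^{\otimes J^c}.$$
So its expectation has norm at most $\binom Dt\|\mathbb E(B^\top B)^{\otimes t}\|$.

Let $B'$ be an independent copy of $B$. Each entry of $BB'^\top$ has $2t$-th moment at most $(2t-1)!!/d'^t\le(t/d')^t$. Therefore
$$\|\mathbb E(B^\top B)^{\otimes t}\|_F^2=\mathbb E\|BB'^\top\|_F^{2t}\le r^{2t}(t/d')^t.$$
Since $\binom Dtt^{t/2}\le D^t$, this proves (B.2).

**Step 3: The estimation bound.** All expectations in this step are conditional on $\mathcal V$. Put $\bar f=\mathbb E[f\mid B,\Gamma]=\sum_\alpha c_\alpha f_\alpha$. Cauchy–Schwarz with weights $(2\eta)^{|\alpha|}$ and (B.2) give
$$\mathbb E_B\|\bar f-f_0\|_\gamma^2\le\Delta\|f\|_\gamma^2,\qquad\mathbb E_B\|f-f_0\|_\gamma^2\le2\eta\|f\|_\gamma^2.$$
Recall that $2\eta\le1/16$. If $\Delta\le1/16$, Jensen's inequality and the triangle inequality give
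$$\mathbb Ef^2\ge\mathbb E_B\|\bar f\|_\gamma^2\ge\tfrac14\|f\|_\gamma^2.$$
The Gaussian mean of $\bar f$ is $\mathbb E[f\mid B]$. The Gaussian mean of $f_0$ equals that of $f$, so it does not depend on $B$. Hence $\operatorname{Var}(\mathbb E[f\mid B])\le\Delta\|f\|_\gamma^2$, and
$$\operatorname{Var}(\mathbb E[f\mid B])\le16\Delta\,\mathbb Ef^2.$$
The last inequality is trivial when $\Delta>1/16$, so it always holds.

For any centered $\xi(B)$, it follows that $(\mathbb Ef\xi)^2\le16\Delta\,\mathbb Ef^2\,\mathbb E\xi^2$. Thus $\mathbb E(f-\xi)^2\ge(1-16\Delta)\mathbb E\xi^2$.

In our coordinates, $B^\top B$ is a block of $P$. Apply the last bound to its centered entries, whose variances sum to $r'(1-r'/d')\ge1-r/d$. Average over $\mathcal V$ and use Step 1. ∎

## Appendix C. Proof of Theorem 3.4

Constants in this appendix depend only on $\phi$.

### C.1 Upper bounds

If a symmetric matrix is within $\delta$ of $\alpha P+\beta I$ with $\alpha>0$, its top-$r$ eigenprojector is within $2\delta/\alpha$ of $P$. This is the Davis–Kahan theorem. We use it for each estimator below, and we may assume that the claimed error is below a small constant.

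*Part (a), when $k_\phi=d^s/n^2$.* Use the symmetric part of $\hat M^{\rm in}_s$, with $V$ empty and the kernel replaced by $yy'$. Since $\mathbb E[yH_s(x)\mid\theta]=\phi_s\theta^{\otimes s}$, its mean is $\phi_s^2P/r$. As in Section A.3, its expected deviation is at most a constant times
$$\sqrt{d^s/(kn^2)}+\sqrt{d/(kn)}+k^{-1/2}.$$
The first term dominates because $s\ge2$ and $n\le d^{s/2}$.

*Part (a), when $k_\phi=d^{p/2}/n$.* Contract $(p-2)/2$ pairs of indices of $yH_p(x)/\phi_p$, and average over all $N=kn$ samples. The mean is $P/r$.

Given the tasks, symmetrization, contraction and (A.3) bound the deviation by $CN^{-1}\mathbb E\|G^\top\Xi G'\|$. Now $\Xi$ is diagonal, and each entry is a product of $(p-2)/2$ independent Gaussian inner products. Thus $\mathbb E\|\Xi\|_F^2=Nd^{(p-2)/2}$. If $p=2$, then $\|\Xi\|=1$. If $p\ge4$, fourth moments give $\mathbb E\|\Xi\|\lesssim N^{1/4}d^{(p-2)/4}$, so $d\,\mathbb E\|\Xi\|/N\lesssim(d^{p/2}/N)^{3/4}$.

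In both cases (A.1) gives a deviation $O(\sqrt{d^{p/2}/N})$. The tasks add $O(k^{-1/2})$, which is no larger.

*Part (c).* Apply Lemma A.2 with $a=1$ to each task. Let $\hat\theta_j$ be a top eigenvector of the symmetric part of $A_jB_j^\top$, with ties broken uniformly. For $n\ge Cd^{s/2}$ we get $\mathbb E\langle\hat\theta_j,\theta_j\rangle^2\ge3/4$.

By orthogonal invariance, $\mathbb E[\hat\theta_j\hat\theta_j^\top\mid\theta_j]=\alpha\theta_j\theta_j^\top+\beta I$, with $\alpha\ge1/2$ and $\beta\le1/d$. The average of the matrices $\hat\theta_j\hat\theta_j^\top$ thus has mean $\alpha P/r+\beta I$, of norm at most $2/r$. By the matrix Bernstein inequality [17], its expected deviation is $O(\sqrt{\log(d)/(rk)}+\log(d)/k)$. Divide by the gap $\alpha/r$. ∎

### C.2 Reduction to cumulants

Write $\kappa$ for joint cumulants, taken entrywise for tensors. Number the samples $i\in[N]$, and let $\theta_{(i)}$ be the task vector of sample $i$.

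**Lemma C.1.** Every degree-$D$ estimator has $\mathbb E\|F-P\|_F^2\ge r-r^2/d-\Sigma$, where
$$\Sigma=\sum_{\emptyset\ne T\subseteq[N]}c_0^{-|T|}\sum_m\big\|\kappa\big(P,(\theta_{(i)}^{\otimes m_i})_{i\in T}\big)\big\|_F^2.$$
The inner sum is over positive integers $(m_i)_{i\in T}$ with all $\phi_{m_i}\neq0$ and $|m|=\sum_im_i\le D$.

*Proof.* Let $\nu$ be the law of independent $x\sim\mathcal N(0,I_d)$ and $y\sim\operatorname{Bernoulli}(\phi_0)$. Let $\chi(y)$ be the standardized label. Given the task vectors, sample $i$ has density $1+h_i\ge c_0$ with respect to $\nu$, where
$$h_i=\chi(y)\sum_{\ell\ge1}a_\ell\langle\theta_{(i)}^{\otimes\ell},H_\ell(x)\rangle,\qquad a_\ell=\frac{\phi_\ell}{\sqrt{\phi_0(1-\phi_0)}}\in[-1,1].$$
Write a function of one sample as $f_\emptyset+f_1$, with $f_\emptyset$ constant and $f_1$ centered under $\nu$. Its variance under $(1+h)\nu$ is at least $c_0\|f_1\|^2$. So its second moment is at least
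$$(f_\emptyset+\langle f_1,h\rangle)^2+c_0\|f_1\|^2,$$
where norms and inner products are those of $L^2(\nu)$.

This inequality between positive semidefinite quadratic forms is preserved by tensor products. Let $f=\sum_Sf_S$ be the Hoeffding decomposition, under $\nu^{\otimes N}$, of a degree-$D$ function. Put $h_S=\bigotimes_{i\in S}h_i$. Tensorize and then apply Jensen's inequality over the task vectors. This gives
$$\mathbb Ef^2\ge\sum_Tc_0^{|T|}\|g_T\|^2,\qquad g_T=\sum_{S\supseteq T}\langle f_S,\mathbb Eh_{S\setminus T}\rangle,$$
where the inner product integrates out the samples in $S\setminus T$.

Let $\xi$ be an entry of $P-\mathbb EP$, and put $\kappa_T=\kappa(\xi,(h_i)_{i\in T})$. The moment–cumulant identity reads $\mathbb E[\xi h_S]=\sum_{T\subseteq S}\kappa_T\otimes\mathbb Eh_{S\setminus T}$. Therefore $\mathbb E[\xi f]=\sum_T\langle g_T,\kappa_T\rangle$.

Each $g_T$ has degree at most $D$, so we may replace $\kappa_T$ by its Hermite truncation $\kappa_T^{\le D}$. Cauchy–Schwarz now gives
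$$\mathbb E(f-\xi)^2\ge\mathbb E\xi^2-\sum_Tc_0^{-|T|}\|\kappa_T^{\le D}\|^2.$$
Expand each $h_i$, use (2.1), and sum over the entries of $P$. ∎

### C.3 Cumulants of a random projection

**Lemma C.2.** Let $\kappa_t$ be the largest absolute joint cumulant of $t$ entries of $P$, with repetitions allowed. If $t\le D\le d/4$, then $\kappa_t\le r(8D^2/d)^t$.

*Proof.* Let $\partial_{ag}$ denote differentiation under rotation in the coordinate plane $(a,g)$, so that
$$\partial_{ag}P_{ef}=\delta_{ea}P_{gf}-\delta_{eg}P_{af}-P_{ea}\delta_{gf}+P_{eg}\delta_{af}.$$
Invariance gives $\sum_g\mathbb E\,\partial_{ag}(P_{gb}\Psi)=0$ for smooth $\Psi(P)$. Take $\Psi=\exp(\sum_{i=2}^tu_iP_{e_if_i})$. Using $P^2=P$ and $\operatorname{tr}P=r$, we get
$$\mathbb E[(dP_{ab}-r\delta_{ab})\Psi]=\sum_{i=2}^tu_i\,\mathbb E[R_i\Psi],$$
where
$$R_i=\delta_{ae_i}P_{bf_i}+\delta_{af_i}P_{be_i}-P_{ae_i}P_{bf_i}-P_{af_i}P_{be_i}.$$
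Divide by $\mathbb E\Psi$ and differentiate once in each $u_i$ at zero. For $t\ge2$ this gives
$$d\,\kappa\big(P_{ab},(P_{e_if_i})_i\big)=\sum_{i=2}^t\kappa\big(R_i,(P_{e_jf_j})_{j\ne i}\big).$$
For the quadratic terms of $R_i$, use
$$\kappa(XY,\mathcal Z)=\kappa(X,Y,\mathcal Z)+\sum_{\mathcal J\subseteq\mathcal Z}\kappa(X,\mathcal J)\,\kappa(Y,\mathcal Z\setminus\mathcal J).$$
We obtain
$$d\,\kappa_t\le2t\Big(\kappa_{t-1}+\kappa_t+\sum_{j=0}^{t-2}\binom{t-2}j\kappa_{j+1}\kappa_{t-1-j}\Big).$$
Move the term $2t\kappa_t$ to the left, using $2t\le d/2$. Since $\kappa_1=r/d\le1$, induction gives $\kappa_t\le(t-1)!\,(8D)^{t-1}r/d^t$. ∎

### C.4 Proof of part (b)

For large $C$, the hypothesis on $n$ implies $D\le d/4$. Fix $T$ and $m$ in Lemma C.1, and let $J$ be the number of tasks that $T$ meets.

Condition on $P$ and use the law of total cumulance [18]. The cumulant becomes a sum, over partitions $\mathcal B$ of $T$, of
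$$\kappa\big(P,(C_B)_{B\in\mathcal B}\big),\qquad C_B=\kappa\big((\theta_{(i)}^{\otimes m_i})_{i\in B}\mid P\big).$$
Tasks are independent given $P$. So in a nonzero term each block lies within one task, and $|\mathcal B|\ge J$.

Odd conditional moments of $\theta$ vanish. A moment of order $2a$ is the sum over pairings of products of $a$ entries of $P$, divided by $r(r+2)\cdots(r+2a-2)$. Hence $C_B=0$ unless $m_B=\sum_{i\in B}m_i$ is even. In that case each entry of $C_B$ is a combination of monomials of degree $m_B/2$ in $P$. The absolute values of its coefficients sum to at most $D^{2m_B}r^{-m_B/2}$.

Write $|m|=2u$, so that $u+1\le D$. We must bound the cumulant of one entry of $P$ and $|\mathcal B|$ monomials of total degree $u$. By the product formula [19], it is a sum of products of cumulants of single entries. The sum runs over those partitions of the $u+1$ factors that connect all $|\mathcal B|+1$ arguments.

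The incidence graph between parts and arguments is connected and has $u+1$ edges. So there are at most $u+1-|\mathcal B|\le u+1-J$ parts. By Lemma C.2, each product is at most $r^{u+1-J}(8D^2/d)^{u+1}$. There are $D^{O(u)}$ partitions in all. Hence each entry of the original cumulant is at most
$$D^{O(u)}\,r^{1-J}d^{-u-1}.$$

The model is invariant under changing the sign of a coordinate. So an entry vanishes unless every value occurs an even number of times among its $2u+2$ indices. At most $D^{O(u)}d^{u+1}$ entries qualify. For $\rho=D^{C_1}/\sqrt d$ with a suitable constant $C_1$, it follows that
$$c_0^{-|T|}\big\|\kappa\big(P,(\theta_{(i)}^{\otimes m_i})_{i\in T}\big)\big\|_F^2\le\frac{r^2}d\,r^{-2J}\rho^{|m|}.$$

Every $m_i$ is at least $s$. If $i$ is the only sample of its task in $T$, then $m_i$ must be even, so $m_i\ge p$. For large $C$, the hypothesis on $n$ gives $\rho\le1/2$ and $2n\rho^s\le1$. The count in (B.1) now yields
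$$\Sigma\le\frac{r^2}d\left[\Big(1+\frac{2n\rho^p+4n^2\rho^{2s}}{r^2}\Big)^k-1\right].$$
The hypothesis on $k$ gives $k(2n\rho^p+4n^2\rho^{2s})\le r^2/2$. Thus $\Sigma\le r^2/d$, and Lemma C.1 completes the proof. ∎
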